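\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\tw}{\tilde w}

\begin{document}

\title{Global Convergence and a Sharp Gain Limit for Integral Pricing of High-occupancy Toll Lanes with Bounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Jin and Yin proposed an integral controller that learns the value of time while it prices high-occupancy toll (HOT) lanes. Their stability theorem is local, and it assumes constant demands and instantaneous feedback. Actual tolls are updated at intervals and from old measurements, and the theorem does not cover such operation.

We study the same point queue and logit models, with a known logit scale parameter and drivers who respond to the posted time saving. Demands are bounded and may vary, provided that they oversaturate the corridor and leave HOT capacity to sell, both by fixed margins. Information may be delayed, sampled or averaged, with age at most $\tau$. We prove three results. (i) If the loop gain is capped at $1/(e\tau)$, the optimal state is stable and attracts every initial state exponentially, for all such delays and all positive controller coefficients. (ii) The constant $1/e$ is the best possible: with any larger constant, there are coefficients, constant demands and a constant delay that make the optimal state unstable. With constant demands and a long enough general purpose queue, the original controller is unstable for every positive update interval. (iii) An adaptive gain achieves exponential convergence from every initial state without knowing $\tau$.
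\end{abstract}

\section{Introduction}

\subsection{Background}

On high-occupancy toll (HOT) lanes, the capacity left over by high-occupancy vehicles (HOVs) is sold to single-occupancy vehicles (SOVs), which would otherwise use the general purpose (GP) lanes. The operator wants to sell all of this capacity without creating a queue. The price that does so depends on the drivers' value of time (VOT), which has to be learned from their choices.

This learning takes place with delays. Detectors report averages over past intervals, data take time to arrive, and prices are held between updates. For example, update intervals of three to six minutes have been used on I-15 near San Diego; see \cite{wang2021}. It is therefore important to know whether a pricing scheme remains stable when its information is old.

\subsection{Literature review}

Yin and Lou \cite{yin2009} formulated the pricing problem with point queues and a logit model. Wang, Jin and Yin \cite{wang2021} introduced the residual capacity and estimated the VOT with an integral controller. Their Theorem 6.1 states that, for constant demands, the closed-loop system is locally stable after a long time. Its proof works with an approximate linear system and identifies a Gaussian and an exponential convergence pattern. Jin, Wang and Lou \cite{jin2020} added a second integrator to handle more general lane choice models, and again analyzed a local approximation. Both stability analyses assume instantaneous feedback. For road networks, Como and Maggistro \cite{como2019} proved the stability of distributed feedback tolls and examined information delays by simulation.

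Delayed feedback on both spare capacity and queue size also appears in the Rate Control Protocol for data networks, for which sufficient conditions for global stability are known \cite{voice2018}. The HOT problem differs in that the sensitivity of the flow to the estimate grows without bound along the desired trajectory.

Two groups of ideas used below are classical. First, $1/e$ is the threshold on $p\tau$ for oscillation of the equation $\dot y(t)=-py(t-\tau)$, a fact that goes back to Myshkis; see \cite{gyori1991}. Lemma \ref{lem:record} is a form of the standard comparison principle below this threshold. The ratio argument in Section \ref{sec:sharp} follows the standard oscillation proof above it \cite{koplatadze1982,gyori1991}. Second, decreasing and adaptive gains are established tools for the integral control of stable plants \cite{logemann2000,fliegner2003}, and retuning a controller until a decay test is passed goes back at least to Fu and Barmish \cite{fu1986}. We prove everything that we need from these theories.

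For the scalar equation, $1/e$ is not a stability limit: with a constant delay that equation is stable for all $0<p\tau<\pi/2$. We show that, once the nonnegative queue is fed back, $1/e$ becomes the exact limit for stability with all queue coefficients. To our knowledge, no earlier stability theorem for the controllers of \cite{wang2021,jin2020} allows a positive delay or update interval.

\subsection{Study objectives}

The purpose of this study is to extend Theorem 6.1 of \cite{wang2021} to information of age at most $\tau$, for the exact nonlinear system. Under the assumptions of Section \ref{sec:system}, we obtain the following results.
\begin{enumerate}
\item[(i)] With the loop gain capped at $\kappa/\tau$, where $0<\kappa\le 1/e$, the optimal state is stable and attracts every initial state exponentially. Demands and delays may vary with time. For constant demands we give explicit rates, which reduce to those of \cite{wang2021} at $\tau=0$ (Theorem \ref{thm:main}).
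\item[(ii)] For constant demands under which at most half of the SOVs need to pay, every $\kappa>1/e$ admits instability, with a constant delay, a large queue coefficient and a long GP queue. For any constant demands, the discrete version of the original controller is unstable once the GP queue is long enough (Theorem \ref{thm:sharp}).
\item[(iii)] If $\tau$ is finite but unknown, an adaptive gain still gives exponential convergence from every initial state (Theorem \ref{thm:adaptive}).
\end{enumerate}

Table \ref{tab:notation} collects the main symbols. Section \ref{sec:system} describes the system, and Section \ref{sec:review} reviews the controller of \cite{wang2021}. Section \ref{sec:control} defines the two new gains, and Section \ref{sec:analysis} contains the theorems and proofs. Section \ref{sec:example} evaluates the results for an example, and Section \ref{sec:conclusion} concludes.

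\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Symbol & Meaning & Symbol & Meaning\\ \hline
$q_1,q_2,q_3$ & HOV, SOV, paying SOV demands & $\pi^*,\pi$ & True and estimated VOT\\
$C_1,C_2$ & HOT and GP capacities & $x$ & Estimation error $\pi-\pi^*$\\
$\lambda_1,\lambda_2$ & HOT and GP queue sizes & $\tau$ & Bound on the age of information\\
$\zeta$ & Residual capacity & $\hat f$ & Detector reading of $f$\\
$a,b$ & Optimal paying and GP inflows & $K,\rho$ & Gain, and the ratio $K_1/K_2$\\
$w,\tw$ & Actual and posted time savings & $S,P$ & Sensitivity and loop gain\\ \hline
\end{tabular}
\caption{Main symbols}
\label{tab:notation}
\end{table}

\section{Definitions, system dynamics, and problem statement}\label{sec:system}

\subsection{Definitions of variables}

Let $C_1,C_2>0$ be the capacities of the HOT and GP lanes, and let $q_1(t)$ and $q_2(t)$ be the demands of HOVs and SOVs. Put
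\[
a(t)=C_1-q_1(t),\qquad b(t)=q_1(t)+q_2(t)-C_1,
\]
so that $a+b=q_2$. Throughout, the demands are bounded nonnegative Borel functions, and for some $d>0$
\begin{equation}\label{eq:demand}
a(t)\ge d,\qquad b(t)-C_2\ge d\qquad (t\ge0).
\end{equation}
These are the two demand assumptions of \cite{wang2021}, with uniform margins. Let $Q=\sup_t q_2(t)$. If $q_3(t)$ is the demand of paying SOVs, the residual capacity is $\zeta(t)=a(t)-q_3(t)$, and $|\zeta|\le Q$.

We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. Differential equations and inequalities hold almost everywhere. The letters $c$ and $M$ denote positive constants that do not depend on $t$ and may change from line to line.

\subsection{Models of system dynamics}

\subsubsection{Traffic flow model}

The queue sizes $\lambda_1,\lambda_2\ge0$ follow the point queue model \cite{vickrey1969,jin2015}:
\begin{equation}\label{eq:queue}
\dot\lambda_1=[-\zeta]_{\lambda_1},\qquad
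\dot\lambda_2=[\,b-C_2+\zeta\,]_{\lambda_2},
\end{equation}
where $[z]_\lambda=z$ for $\lambda>0$ and $[z]_0=z^+$. The time saved on the HOT lanes is $w=\lambda_2/C_2-\lambda_1/C_1$. Its derivative is bounded. Since $\dot\lambda_1+\dot\lambda_2\ge d$ and $\dot\lambda_2\le Q$,
\begin{equation}\label{eq:wbounds}
\frac{\lambda_2(0)+d\,t}{C_2}-\Big(\frac1{C_1}+\frac1{C_2}\Big)\lambda_1(t)\ \le\ w(t)\ \le\ \frac{\lambda_2(0)+Qt}{C_2}.
\end{equation}

\subsubsection{Information model}

Fix $\tau\ge0$ and let $I(t)=[(t-\tau)^+,t]$. The operator maintains an estimate $\pi(t)$ of the VOT. A \emph{delay pattern bounded by $\tau$} has three components, each Borel measurable in $t$.
\begin{itemize}
\item The price at time $t$ is based on the estimate $\pi(\sigma(t))$, where $\sigma(t)\in I(t)$.
\item The time saving posted to drivers is $\tw(t)=w(\sigma_w(t))^+$, where $\sigma_w(t)\in I(t)$.
\item The reading of a traffic variable $f$ at time $t$ is $\hat f(t)=\int f(s)\,\mu_t(ds)$. Here $\mu_t$ is a probability measure on $I(t)$, and $\sigma(s)\in I(t)$ for $\mu_t$-almost every $s$.
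\end{itemize}
The last condition says that the total delay around the loop is at most $\tau$. The model includes constant and time-varying latencies, moving averages, and irregular updates. Two cases are used in Section \ref{sec:sharp}.
\begin{itemize}
\item With a \emph{constant measurement delay} $\tau'\le\tau$, $\sigma(t)=\sigma_w(t)=t$, and $\mu_t$ is the point mass at $(t-\tau')^+$.
\item With \emph{periodic updates}, $\sigma(t)=\sigma_w(t)=\tau\lfloor t/\tau\rfloor$, and $\mu_t$ is the point mass at this time.
\end{itemize}

\subsubsection{Lane choice model}

SOVs compare the price $u(t)$ with the posted saving through the logit model
\begin{equation}\label{eq:logit}
q_3(t)=\frac{q_2(t)}{1+\exp\big(\alpha^*(u(t)-\pi^*\tw(t))\big)}.
\end{equation}
The VOT $\pi^*$ is constant and unknown. The scale parameter $\alpha^*>0$ is known, as in the stability analysis of \cite{wang2021}. The choice $\sigma_w(t)=t$ describes drivers who know the current saving.

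\subsection{Estimation and control problem}

In the optimal state the HOT lanes have neither a queue nor residual capacity. The operator also wants to learn $\pi^*$. We therefore define
\[
x(t)=\pi(t)-\pi^*,\qquad E(t)=\lambda_1(t)+|\zeta(t)|+|x(t)|,
\]
and seek a controller for which $E(t)\to0$. For a given $\lambda_2(0)$, we call the optimal state \emph{stable} if $\sup_tE(t)\to0$ as $\lambda_1(0)+|x(0)|\to0$.

\section{Review of Wang, Jin and Yin's method}\label{sec:review}

The method of \cite{wang2021} has coefficients $K_1,K_2>0$ and is given by
\begin{equation}\label{eq:original}
\dot\pi=K_1\lambda_1-K_2\zeta,\qquad u=\pi w+\frac1{\alpha^*}\ln\frac ba .
\end{equation}
For constant demands, small errors and large $t$, its authors derive the approximation
\begin{equation}\label{eq:beta}
\dot\zeta\approx\beta t\,(K_1\lambda_1-K_2\zeta),\qquad
\beta=\frac{\alpha^*ab\,(b-C_2)}{q_2C_2}.
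\end{equation}
They conclude that $\zeta$ decays like $e^{-\beta K_2t^2/2}$ when the HOT queue is empty, and like $e^{-K_1t/K_2}$ when it persists.

The factor $\beta t$ arises because the price multiplies the estimation error by a growing time saving. It is the source of the Gaussian rate. It also means that the response time of the loop eventually falls below any fixed delay. The gains in the next section are designed to prevent this.

\section{A control approach for delayed information}\label{sec:control}

Let $\rho=K_1/K_2$. We keep the structure of \eqref{eq:original} and scale both coefficients by a common factor:
\begin{equation}\label{eq:controller}
\dot\pi(t)=K(t)\big(\rho\hat\lambda_1(t)-\hat\zeta(t)\big),\qquad
u(t)=\pi(\sigma(t))\,\tw(t)+\frac1{\alpha^*}\ln\frac{b(t)}{a(t)} .
\end{equation}
As in \eqref{eq:original}, the last term uses the current demands. Substitution into \eqref{eq:logit} gives
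\begin{equation}\label{eq:F}
\zeta(t)=F\big(t,\tw(t)\,x(\sigma(t))\big),\qquad
F(t,\xi)=\frac{ab\,(e^{\alpha^*\xi}-1)}{a+b\,e^{\alpha^*\xi}} .
\end{equation}
The function $F(t,\cdot)$ increases from $-b$ to $a$ and vanishes at $0$. Since $(a,b)$ stays in a compact subset of $(0,\infty)^2$, there are constants $c_F,M_F>0$ with
\begin{equation}\label{eq:sector}
c_F\min\{1,|\xi|\}\le|F(t,\xi)|\le M_F|\xi| .
\end{equation}
Moreover, $\partial F/\partial\xi=\alpha^*q_3(q_2-q_3)/q_2$, and $q_3\le a$ for $\xi\ge0$. Hence
\begin{equation}\label{eq:L}
F(t,\xi)\le L(t)\,\xi^+,\qquad
L=\begin{cases}\alpha^*ab/q_2,& a\le b,\\ \alpha^*q_2/4,& a>b.\end{cases}
\end{equation}
The condition $a\le b$ says that at most half of the SOVs pay in the optimal state. It holds whenever $C_1\le C_2$, and under it $L$ is the slope of $F$ at $0$.

Define the sensitivity $S$ and the loop gain $P$ by
\[
S(t)=L(t)\tw(t),\qquad P(t)=K(t)\hat S(t).
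\]
Then \eqref{eq:controller}, \eqref{eq:F} and \eqref{eq:L} imply
\begin{equation}\label{eq:key}
\dot x(t)\ \ge\ \rho K(t)\hat\lambda_1(t)-P(t)\max_{I(t)}x^+\ \ge\ -P(t)\max_{I(t)}x^+ .
\end{equation}

\subsection{A capped gain for a known delay bound}

For $\kappa\in(0,\infty]$, let
\begin{equation}\label{eq:cap}
K(t)=\min\Big\{K_2,\ \frac{\kappa}{\tau\hat S(t)}\Big\},
\end{equation}
with $\kappa/0=\infty$. Thus $\tau P\le\kappa$. The operator can compute $\hat S$ by recording the demands and the posted saving along with each measurement.

The value $\kappa=\infty$ gives the constant coefficients of \cite{wang2021}. If $\tau=0$ and $w(0)\ge0$, our closed-loop system is exactly theirs for every $\kappa$. Indeed, $w\le0$ then implies $\zeta=0$ and $\dot w>0$, so $\tw=w$ at all times.

\subsection{An adaptive gain for an unknown delay bound}

In fixed units, let
\begin{equation}\label{eq:adaptive}
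\begin{gathered}
R(t)=\hat\lambda_1(t)+|\hat\zeta(t)|,\qquad
N(t)=\sup_{0\le s\le t}\max\Big\{3,\ \frac{s}{\ln(2+1/R(s))}\Big\},\\
K(t)=\frac{K_2}{(1+t)\ln N(t)},
\end{gathered}
\end{equation}
where the quotient in $N$ is $0$ when $R(s)=0$. The quantity $N$ measures the longest time constant of decay seen so far. The gain is lowered further when the readings decay more slowly than before.

For both gains, the integral form of the closed-loop system is causal and locally Lipschitz in the supremum norm. This uses the Lipschitz continuity of the point queue's reflection map, and the fact that on bounded time intervals the maximum in \eqref{eq:adaptive} is constant near $R=0$. Picard iteration gives a unique locally Lipschitz solution $(\lambda_1,\lambda_2,\pi)$ for each initial state. It exists for all $t\ge0$, because $|\zeta|\le Q$ and $K\le K_2$.

\section{Analytical properties of the closed-loop system}\label{sec:analysis}

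\subsection{Equilibrium state and convergence for general gains}

If $\lambda_1(0)=x(0)=0$, then $E\equiv0$ for every gain and delay pattern. This is the equilibrium state, in which the GP queue continues to grow. To treat both gains together, we use two conditions along a solution.
\begin{itemize}
\item[(G1)] $k(t)/(1+t)\le K(t)\le K_2$ for all $t$, where $k$ is nonincreasing and $\inf_t k(t)\ln(2+t)>0$.
\item[(G2)] $\tau P(t)\le1/e$ for all $t\ge T$, for some $T\ge0$.
\end{itemize}
Under (G1), $k\le K_2$ and $\int_1^\infty k(t)\,dt/t=\infty$. The function $\Phi(t)=\int_0^tk$ satisfies
\begin{equation}\label{eq:Phi}
\Phi(t)\ge tk(t)\ge \frac{ct}{\ln(2+t)} .
\end{equation}
Thus $e^{-c\Phi(t)}$ decays faster than every power of $t$, and a bounded shift of $t$ changes it by a bounded factor.

\begin{lemma}\label{lem:growth}
Under (G1), $ct\le\tw(t)\le Mt$ for all large $t$, and the same holds for $S$ and $\hat S$. For fixed $k$, the constants and the threshold time are uniform over bounded sets of initial states and over delay patterns bounded by $\tau$.
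\end{lemma}

{\em Proof}: We always have $\dot x\ge-K_2Q$. So if $x(t)<-K_2Q\tau$, then $x<0$ on $I(t)$, whence $\hat\zeta(t)\le0$ and $\dot x(t)\ge0$. It follows that $x\ge-B$ at all times, where $B=|x(0)|+K_2Q\tau$.

Fix $\varepsilon\in(0,Q)$, and suppose that $t$ is large and $\lambda_1(t)\ge\varepsilon t$. Since $|\dot\lambda_1|\le Q$, we have $\hat\lambda_1\ge\varepsilon t/2$ on $[t-\varepsilon t/(2Q)+\tau,\,t]$. Integrating \eqref{eq:controller} from the left end of this interval to $\sigma(t)$ gives
\[
x(\sigma(t))\ge-B+\Big(\frac{\varepsilon t}{2Q}-2\tau\Big)\frac{k(t)}{1+t}\Big(\frac{\rho\varepsilon t}2-Q\Big).
\]
The right side tends to infinity because $tk(t)\to\infty$. Hence, after some time $T_\varepsilon$, $\lambda_1(t)\ge\varepsilon t$ implies $\zeta(t)\ge0$, and so $\dot\lambda_1(t)\le0$. Therefore $\lambda_1(t)\le\max\{\lambda_1(T_\varepsilon),\varepsilon t\}$ for $t\ge T_\varepsilon$.

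For small $\varepsilon$, the bounds on $\tw$ now follow from \eqref{eq:wbounds}. They carry over to $S$ and $\hat S$, since $L$ lies between two positive constants. The argument depends on the initial state only through upper bounds on $|x(0)|$, $\lambda_1(0)$ and $\lambda_2(0)$, and on the delay pattern only through $\tau$. \eop

\medskip
For $\tau>0$, call $t_0$ a \emph{record time} of a function $y$ if $y(t_0)\ge0$ and $y(s)e^{s/\tau}\le y(t_0)e^{t_0/\tau}$ for all $s\in I(t_0)$. For $\tau=0$, we require only $y(t_0)\ge0$.

\begin{lemma}\label{lem:record}
Let $t_0$ be a record time of a locally Lipschitz function $y$. Suppose that $\tau P\le1/e$ and $\dot y(t)\ge-P(t)\max_{I(t)}y^+$ on $[t_0,t_1]$. Then every point of $[t_0,t_1]$ is a record time, and in particular $y\ge0$ there. If $\tau>0$, then $y(t)e^{t/\tau}$ is nondecreasing on $[t_0,t_1]$.
\end{lemma}

{\em Proof}: If $\tau=0$, then $\dot y\ge0$ wherever $y<0$, so $y$ stays nonnegative. If $\tau>0$, put $v(t)=y(t)e^{t/\tau}$ and $\bar v(t)=\max_{[t_0,t]}v$. Since $t_0$ is a record time, $\max_{I(t)}v^+\le\bar v(t)$. Hence
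\[
\dot v\ \ge\ \frac v\tau-eP\max_{I(t)}v^+\ \ge\ -\frac{\bar v-v}{\tau}.
\]
Integrating from a point where $\bar v(t)$ is attained, we get
\[
0\le\bar v(t)-v(t)\le\frac1\tau\int_{t_0}^t(\bar v-v).
\]
By Gronwall's inequality $v=\bar v$, which implies all the claims. \eop

\medskip
Assume (G2), and let $t_0\ge T$ be a record time of $x$. By \eqref{eq:key} and Lemma \ref{lem:record},
\begin{equation}\label{eq:after}
x\ge0\ \text{ on }[t_0,\infty),\qquad
\zeta\ge0,\quad\hat\zeta\ge0,\quad\dot\lambda_1\le0\ \text{ on }[t_0+\tau,\infty).
\end{equation}
The next lemma shows that a remaining queue forces an overestimate proportional to its size.

\begin{lemma}\label{lem:barrier}
In this situation, let $H>0$ and $t\ge t_0+H+3\tau$, and suppose that $\bar S=\sup_{[t-H-2\tau,\,t]}S$ is positive. Then
\begin{equation}\label{eq:barrier}
x(\sigma(t))\ \ge\ \frac{\rho\lambda_1(t)}{\bar S}\Big(1-\exp\Big(-\int_{t-H-\tau}^{t-\tau}P\Big)\Big).
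\end{equation}
This remains true with $S^\circ$ and $P^\circ=K\hat S^\circ$ in place of $S$ and $P$, for any Borel function $S^\circ$ such that $0\le S^\circ(s)\le S(s)$ and $\zeta(s)\le S^\circ(s)x(\sigma(s))$ for $s\ge t_0+\tau$.
\end{lemma}

{\em Proof}: Let $t_1=t-H-\tau$ and $X=\rho\lambda_1(t)/\bar S$. Define $\psi(s)=0$ for $s\le t_1$, and
\[
\psi(s)=X\Big(1-\exp\Big(-\int_{t_1}^sP\Big)\Big)\qquad(t_1\le s\le t).
\]
For $s\in[t_1,t]$, \eqref{eq:after} gives $\hat\lambda_1(s)\ge\lambda_1(t)$, so $\rho K(s)\hat\lambda_1(s)\ge P(s)X$. Let $y=x-\psi$. Using \eqref{eq:key}, and then the fact that $\psi$ is nondecreasing, we find
\[
\dot y(s)\ \ge\ PX-P\max_{I(s)}x-P\,(X-\psi(s))
\ =\ -P\Big(\max_{I(s)}x-\psi(s)\Big)\ \ge\ -P\max_{I(s)}y^+ .
\]
The time $t_1$ is a record time of $x$ by Lemma \ref{lem:record}, and $y=x$ on $I(t_1)$. So $t_1$ is a record time of $y$, and $y\ge0$ on $[t_1,t]$. Thus $x(\sigma(t))\ge\psi(\sigma(t))\ge\psi(t-\tau)$, which is \eqref{eq:barrier}. The same proof applies to $S^\circ$, because \eqref{eq:key} holds on $[t_1,t]$ with $P^\circ\le P$. \eop

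\begin{lemma}\label{lem:converge}
Every solution that satisfies (G1) and (G2) obeys $E(t)\le Me^{-c\Phi(t)}$ for some $c,M>0$.
\end{lemma}

{\em Proof}: We distinguish two cases.

\emph{Case 1: $x$ has a record time $t_0\ge T$.} By Lemma \ref{lem:growth}, $P\ge ck$ at large times. Apply Lemma \ref{lem:barrier} with $H=1$. Since $k$ is bounded and nonincreasing and $\tw(t)/\bar S\ge c$, we obtain $\tw(t)x(\sigma(t))\ge ck(t)\lambda_1(t)$. By \eqref{eq:sector}, for all large $t$,
\begin{equation}\label{eq:lamdecay}
\dot\lambda_1(t)\le-ck(t)\min\{1,\lambda_1(t)\}.
\end{equation}
So $\lambda_1$ falls below $1$ in finite time, and $\lambda_1(t)\le Me^{-c\Phi(t)}$.

We turn to $x$. For large $t$, \eqref{eq:after} gives $\dot x\le K_1\lambda_1(t-2\tau)$ on $I(t)$, and hence
\begin{equation}\label{eq:minx}
\min_{I(t)}x\ \ge\ x(t)-\tau K_1\lambda_1(t-2\tau).
\end{equation}
By \eqref{eq:sector}, (G1) and Lemma \ref{lem:growth}, $K(t)\hat\zeta(t)\ge ck(t)\min\{1/t,\ \min_{I(t)}x\}$. Therefore, for all large $t$,
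\begin{equation}\label{eq:xdecay}
\dot x(t)\le-ck(t)\min\{1/t,\ x(t)\}+M\lambda_1(t-2\tau).
\end{equation}
Both $\lambda_1(t-2\tau)$ and $1/t^2$ are $o(k(t)/t)$. Thus at large times the derivative of $x-1/t$ is at most $-ck(t)/(2t)$ whenever $x>1/t$. Since $\int^\infty k(t)\,dt/t=\infty$, we have $x(t)\le1/t$ for all large $t$.

From then on $\dot x\le-ckx+Me^{-c\Phi}$. The derivative of $xe^{c\Phi/2}$ is thus at most the integrable function $Me^{-c\Phi/2}$, and so $x\le Me^{-c\Phi/2}$. Finally, $0\le\zeta(t)\le Mt\,x(\sigma(t))$, and the factor $t$ is absorbed by decreasing $c$.

\emph{Case 2: $x$ has no record time in $[T,\infty)$.} If $\tau>0$, then $v(t)=x(t)e^{t/\tau}$ never exceeds $\max_{I(T)}v^+$ after $T$. Otherwise a maximizer of $v$ on some interval $[T,t]$ would be a record time. If $\tau=0$, then $x<0$ after $T$. In both situations there is $\gamma>0$ with
\begin{equation}\label{eq:plus}
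x(t)^++\zeta(t)^++\hat\zeta(t)^+\le Me^{-\gamma t}.
\end{equation}
If $\liminf\lambda_1>0$, then eventually $\dot x\ge cK$, so $x\to\infty$, contrary to \eqref{eq:plus}. Hence $\lambda_1(t_n)\to0$ along some sequence $t_n\to\infty$. Integrate $\dot\lambda_1\ge\zeta^--\zeta^+$ from $t$ to $t_n$ and let $n\to\infty$. This gives
\begin{equation}\label{eq:tail}
\lambda_1(t)+\int_t^\infty\zeta^-\ \le\ \int_t^\infty\zeta^+\ \le\ Me^{-\gamma t}.
\end{equation}

It remains to bound $x^-$. By \eqref{eq:plus}, $\dot x(s)\ge-Me^{-\gamma s}$. So on $[t-1-\tau,t]$ we have $x\le-m(t)$, where $m(t)=-x(t)-Me^{-\gamma t}$ for a suitable $M$. If $t$ is large and $m(t)>0$, then \eqref{eq:sector} and Lemma \ref{lem:growth} give $\zeta^-\ge c_F\min\{1,m(t)\}$ on $[t-1,t]$. By \eqref{eq:tail}, $m(t)\le Me^{-\gamma t}$ for all large $t$. Thus $|x(t)|\le Me^{-\gamma t}$ and $E(t)\le M(1+t)e^{-\gamma t}$. The claim follows because $\Phi(t)\le K_2t$. \eop

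\subsection{Stability of the equilibrium state}

\begin{theorem}\label{thm:main}
Let the demands satisfy \eqref{eq:demand}, and let $K_1,K_2>0$, $\tau\ge0$ and $0<\kappa\le1/e$. For the controller \eqref{eq:controller} with the gain \eqref{eq:cap}, and for every delay pattern bounded by $\tau$, the following hold.
\begin{enumerate}
\item[(i)] For every initial state there are $c,M>0$ with $E(t)\le Me^{-ct}$. There is a finite $t_0\ge0$ such that $\pi<\pi^*$ on $[0,t_0)$ and $\pi\ge\pi^*$ on $[t_0,\infty)$. The HOT queue never grows after $t_0+\tau$.
\item[(ii)] The optimal state is stable for every $\lambda_2(0)$. More precisely, there are $\delta_0,c,M>0$, independent of the delay pattern, such that $\delta=\lambda_1(0)+|x(0)|\le\delta_0$ implies $E(t)\le M\delta e^{-ct}$ for all $t\ge0$.
\item[(iii)] Let the demands be constant, and put $\theta=\alpha^*ab/(q_2L)$, so that $\theta=1$ if $a\le b$. Then, from every initial state,
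\begin{equation}\label{eq:rate}
E(t)=O(e^{-\nu t})\quad\text{for every }\ \nu<\min\Big\{\frac{K_1}{K_2},\ \frac{\theta\kappa}{\tau}\Big\}.
\end{equation}
If $\lambda_1(t)=0$ for all large $t$, the term $K_1/K_2$ may be omitted. If in addition $\tau=0$, then $E(t)\le\exp(-\beta K_2t^2/2+O(t))$.
\item[(iv)] If $\tau>0$, then either $\pi\equiv\pi^*$ on $[t_0,\infty)$, or $x(t)\ge ce^{-t/\tau}$ for some $c>0$ and all large $t$.
\end{enumerate}
\end{theorem}

{\em Proof}: Condition (G2) holds with $T=0$. By \eqref{eq:wbounds}, $\hat S(t)\le M(1+t)$. So (G1) holds with a constant $k$, which depends on the initial state only through $\lambda_2(0)$.

(i) The exponential bound is Lemma \ref{lem:converge}. If $x(0)\ge0$, then $t_0=0$ is a record time. Let $x(0)<0$, and choose $T_1\ge1$ with $\tw\ge1$ on $[T_1-1,\infty)$. Suppose that $x<0$ on $[0,T_2]$, where $T_2>T_1+\tau$. On this interval $\zeta\le0$ and $\hat\zeta\le0$, so $\lambda_1$ and $x$ are nondecreasing. With $m=\min\{1,|x(T_1)|\}$, \eqref{eq:sector} gives $\zeta\le-c_Fm$ on $[T_1-1,T_1]$. Hence $\lambda_1(T_1)\ge c_Fm$, and $\dot x\ge\rho c_FmK$ on $[T_1+\tau,T_2]$. Since $x(T_2)<0$,
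\begin{equation}\label{eq:hit}
\rho c_F\int_{T_1+\tau}^{T_2}\frac{k\,dt}{1+t}\ \le\ \frac{|x(T_1)|}{m}\ \le\ \max\{1,|x(0)|\}.
\end{equation}
This bounds $T_2$. So $x$ has a first zero $t_0$, which is a record time, and \eqref{eq:after} gives the remaining claims.

(ii) Fix $\lambda_2(0)$ and let $\delta\le1$. By \eqref{eq:hit} and the uniformity in Lemma \ref{lem:growth}, $t_0$ is bounded uniformly in $\lambda_1(0)$, $x(0)$ and the delay pattern. Hence \eqref{eq:lamdecay} and \eqref{eq:xdecay} hold after a uniform time $T_3\ge t_0+2\tau+1$, with uniform constants. On $[0,T_3]$, \eqref{eq:sector} gives
\[
|\dot\lambda_1(t)|+|\dot x(t)|+|\zeta(t)|\le M\max_{[0,t]}(\lambda_1+|x|),
\]
so $E\le M\delta$ there by Gronwall's inequality.

For small $\delta$ we have $\lambda_1(T_3)\le1$ and $x(T_3)<1/T_3$. Then \eqref{eq:lamdecay} yields $\lambda_1(t)\le M\delta e^{-ct}$. As long as $x(t)\le1/t$, \eqref{eq:xdecay} yields $0\le x(t)\le M\delta e^{-ct}$, with a smaller $c$. For small $\delta$ this bound is strictly below $1/t$ on $[T_3,\infty)$, so it holds on that whole interval. The bound on $\zeta$ follows from $|\zeta(t)|\le M(1+t)|x(\sigma(t))|$.

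(iii) By (i), $\zeta$ is integrable and $\lambda_1$ is bounded. So \eqref{eq:queue} gives $\tw(t)=(b-C_2)t/C_2+O(1)$. Let
\[
\xi(t)=\tw(t)x(\sigma(t)),\qquad S^\circ=\tw\,F(\xi)/\xi,
\]
where $F(\xi)/\xi$ means $F'(0)=\theta L$ at $\xi=0$. Then $\zeta(t)=S^\circ(t)x(\sigma(t))$, and $0\le S^\circ\le S$ after $t_0+\tau$. Since $\xi$ is exponentially small, $S^\circ=\beta t+O(1)$, while $S=\beta t/\theta+O(1)$. Consequently
\begin{equation}\label{eq:Pcirc}
P^\circ(t)\to\theta\kappa/\tau\quad(\tau>0),\qquad
P^\circ(t)=\beta K_2t+O(1)\quad(\tau=0).
\end{equation}
Lemma \ref{lem:barrier} with $S^\circ$ gives $\zeta(t)\ge(1-o(1))(1-e^{-cH})\rho\lambda_1(t)$, with $c$ independent of $H$. As $H$ is arbitrary, $\lambda_1(t)=O(e^{-\nu t})$ for every $\nu<\rho$. Next, $K\hat\zeta\ge P^\circ\min_{I(t)}x$ and $\tau P^\circ\le1$, so \eqref{eq:minx} gives
\[
\dot x(t)\le-P^\circ(t)x(t)+2K_1\lambda_1(t-2\tau)
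\]
for large $t$. Integrating this inequality, and using \eqref{eq:Pcirc} and $\zeta(t)\le Mt\,x(\sigma(t))$, proves \eqref{eq:rate}. If the queue eventually vanishes, so does the last term, and the same integration proves the other two claims.

(iv) By Lemma \ref{lem:record}, $x(t)e^{t/\tau}$ is nonnegative and nondecreasing on $[t_0,\infty)$. \eop

\medskip
For constant demands with $a\le b$, and with $\kappa=1/e$, the two patterns of \cite{wang2021} are affected by delay as follows.

\emph{Pattern 1 (the queue vanishes).} The decay is Gaussian at $\tau=0$. For $\tau>0$ it is exponential, with exponent between $1/(e\tau)$ and $1/\tau$, unless the estimate becomes exact in finite time.

\emph{Pattern 2 (the queue persists).} Every exponent below $K_1/K_2$ is still achieved for all delays up to $\tau=K_2/(eK_1)$.

\subsection{Sharpness of the gain limit}\label{sec:sharp}

Above the threshold $1/e$, an overestimate of the VOT can be followed by an underestimate. This creates a queue, and the queue feedback produces a new overestimate. We show that this cycle can amplify arbitrarily small errors.

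\begin{theorem}\label{thm:sharp}
Let the demands be constant and satisfy \eqref{eq:demand}, let $\tau,K_2>0$, and consider \eqref{eq:controller} with the gain \eqref{eq:cap}.
\begin{enumerate}
\item[(i)] Let $a\le b$ and $1/e<\kappa<\infty$. There are a constant measurement delay $\tau'\le\tau$ and $\varepsilon,\rho_0,\Lambda>0$ with the following property. If $K_1/K_2\ge\rho_0$, then every solution with $\lambda_1(0)=0$, $\lambda_2(0)\ge\Lambda$ and $x(0)>0$ has $|\zeta(t)|\ge\varepsilon$ at some time.
\item[(ii)] Let $K_1>0$ and $0<\varepsilon<\min\{a,b\}$, and use periodic updates. There are finite $\kappa_1,\Lambda>0$ with the following property. If $\kappa_1\le\kappa\le\infty$, then every solution with $\lambda_1(0)=0$, $\lambda_2(0)\ge\Lambda$ and $x(0)\ne0$ has $|\zeta(t)|\ge\varepsilon$ at some time.
\end{enumerate}
In both cases the optimal state is unstable for $\lambda_2(0)\ge\Lambda$.
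\end{theorem}

{\em Proof}: (i) Choose $1/e<p_0<\kappa_0<\min\{\kappa,1/2\}$. Let $\tau'=\tau\kappa_0/\kappa$, and take $\tau'$ as the unit of time. Extend $x$, $\lambda_1$ and $w$ to $[-1,0]$ by their initial values. Since $F'(0)=L$, there is $\varepsilon>0$ such that
\begin{equation}\label{eq:near}
|F(\xi)|<\varepsilon\quad\Longrightarrow\quad p_0\le\frac{\kappa_0F(\xi)}{L\xi}\le\frac12 .
\end{equation}
Suppose that $|\zeta|<\varepsilon$ at all times.

At each time at which we use $w$ below, the HOT queue is empty or was empty at most $3/2$ time units earlier. So $\lambda_1\le2Q$, and \eqref{eq:wbounds} gives $w\ge\Lambda/C_2-M$. We take $\Lambda$ so large that at such times $w\ge1$, the cap in \eqref{eq:cap} is active, and $w$ changes by a factor of at most $2$ over two time units. Then
\begin{equation}\label{eq:lin}
\dot x(t)=\frac{\kappa_0\rho\,\lambda_1(t-1)}{Lw(t-1)}-p(t)\,x(t-1),\qquad p_0\le p(t)\le\frac12 .
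\end{equation}
Call $z$ a \emph{crossing} if $x(z)=0$, $x$ is positive and nonincreasing on $[z-1,z)$, and $\lambda_1=0$ on $[z-1,z]$. Its \emph{size} is
\[
-x(z+1)=\int_z^{z+1}p(t)x(t-1)\,dt>0 .
\]
In the two steps below, the constants $c$ and $M$ depend neither on $\rho$ nor on the solution.

\emph{Step 1. If $\lambda_1=0$ and $x$ is positive and nonincreasing on $[s-1,s]$, then there is a crossing after $s$ of size at least $cx(s)$.}

Let $z\le\infty$ be the first zero of $x$ after $s$. On $[s,z)$ the queue stays empty, $\dot x(t)=-p(t)x(t-1)$, and $x$ decreases. For $s\le t\le z-1/2$,
\begin{equation}\label{eq:half}
x(t)\ \ge\ x(t)-x(t+\tfrac12)\ \ge\ \frac{p_0}2\,x(t-\tfrac12).
\end{equation}
So the ratio $r(t)=x(t-1)/x(t)$ is at most $4/p_0^2$ for $s+1/2\le t\le z-1/2$. On the other hand, $r\ge1$ on $[s,z)$, and $\ln r(t)=\int_{t-1}^tpr$ on $[s+1,z)$. Since $e^y\ge ey$, induction gives $r\ge(ep_0)^j$ on $[s+j,z)$ for $j=0,1,\dots$. As $ep_0>1$, the two bounds force $z-s\le M$.

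Thus $z$ is a crossing, and its size is at least $(p_0/2)x(z-1/2)$. Starting at $z-1/2$, apply \eqref{eq:half} until the argument falls in $[s-1/2,s)$, where $x\ge x(s)$. This takes a bounded number of steps, so the size is at least $cx(s)$.

\emph{Step 2. If $\rho$ is large, a crossing $z$ of size $m$ is followed by a crossing of size at least $c\rho m$.}

Let $W=w(z)$ and $0\le s\le1$. As $x$ is nonincreasing on $[z-1,z]$ and $p_0\le p\le1/2$,
\[
m\ \ge\ -x(z+s)\ \ge\ p_0s\int_{z-1}^zx\ \ge\ 2p_0ms .
\]
By \eqref{eq:near}, $\lambda_1(z+s)\ge cWms^2$. Both terms in \eqref{eq:lin} are nonnegative on $[z+1,z+2]$, so $\dot x(z+1+s)\ge c\rho ms^2$. Hence $x$ increases on this interval, and
\[
x(z+1+s)\ge m\,(c\rho s^3-1).
\]
For large $\rho$ it follows that
\[
x(z+\tfrac32)>0,\qquad x(z+2)\ge c\rho m,\qquad
\int_z^{z+3/2}\zeta\ \ge\ Wm\,(c\rho-M)>0 .
\]
On $(z,z+3/2]$ the residual capacity changes sign once, from negative to positive. So the queue is empty at $z+3/2$.

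Let $X\ge c\rho m$ be the maximum of $x$ on $[z+1,z+5/2]$. It is attained at some $t^*\in[z+2,z+5/2]$. By \eqref{eq:lin}, $\dot x\ge-x(z+2)/2$ on $[z+2,z+3]$, so $x>0$ there. Also $\dot x\ge-X/2$ on $[z+2,z+7/2]$, so $x\ge X/4$ on $[t^*,z+7/2]$. Therefore $x>0$ and $\lambda_1=0$ on $[z+3/2,z+7/2]$. By \eqref{eq:lin} again, $x$ decreases on $[z+5/2,z+7/2]$. Step 1, applied at time $z+7/2$, now gives a crossing of size at least $cX/4$. This proves Step 2.

Step 1 at $s=0$ gives a first crossing. If $\rho_0$ is large, Step 2 gives an infinite sequence of crossings whose sizes at least double. So $|\xi|=w|x|$ is unbounded. But \eqref{eq:near} and $|\zeta|<\varepsilon$ bound $|\xi|$, a contradiction.

(ii) Let $\ell_n,x_n,w_n,\zeta_n$ be the values of $\lambda_1,x,w,\zeta$ at time $n\tau$. Then
\begin{equation}\label{eq:discrete}
\zeta_n=F(w_n^+x_n),\qquad
\ell_{n+1}=(\ell_n-\tau\zeta_n)^+,\qquad
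x_{n+1}=x_n+\tau K(n\tau)(\rho\ell_n-\zeta_n).
\end{equation}
Suppose that $|\zeta_n|<\varepsilon$ for all $n$. Since $\varepsilon<\min\{a,b\}$, the numbers $w_n^+x_n$ lie in a fixed compact interval. So $|\zeta_n|\ge\gamma w_n^+|x_n|$ for some $\gamma>0$ that depends only on $F$ and $\varepsilon$.

We show by induction that $\zeta_n\ne0$ and $2\rho\ell_n\le|\zeta_n|$. This holds for $n=0$. If it holds for $n$, then
\begin{equation}\label{eq:ell}
2\rho\ell_{n+1}\le(1+2\rho\tau)|\zeta_n| .
\end{equation}
Also $\ell_n\le\varepsilon/(2\rho)$, so $w_n\ge\Lambda/C_2-M$ by \eqref{eq:wbounds}. For large $\Lambda$ this gives $w_{n+1}\ge w_n/2>0$. Put $G_n=\tau K(n\tau)w_n=\min\{\tau K_2w_n,\ \kappa/L\}$. From \eqref{eq:discrete},
\[
|\zeta_{n+1}|\ \ge\ \frac\gamma2\,w_n|x_{n+1}|\ \ge\ \frac\gamma2\Big(\frac{G_n}2-\frac1\gamma\Big)|\zeta_n|\ \ge\ (2+2\rho\tau)|\zeta_n|,
\]
provided that $\Lambda$ and $\kappa_1$ are large. The choice does not depend on $n$. Together with \eqref{eq:ell}, this completes the induction. It also shows that $|\zeta_n|\ge2^n|\zeta_0|$, a contradiction. \eop

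\medskip
With $\kappa=\infty$, \eqref{eq:discrete} is the discrete point queue model of \cite{wang2021} together with the Euler step for \eqref{eq:original}. Part (ii) therefore shows that their stability theorem does not extend to any positive step size, whatever the coefficients. Part (i) shows that $1/e$ cannot be replaced by a larger number in Theorem \ref{thm:main}. It does not assert that $1/e$ is the limit for each fixed value of $K_1/K_2$.

\subsection{Convergence with an unknown delay bound}

\begin{theorem}\label{thm:adaptive}
Let the demands satisfy \eqref{eq:demand}, let $K_1,K_2>0$, and consider \eqref{eq:controller} with the gain \eqref{eq:adaptive}. For every finite $\tau$, every delay pattern bounded by $\tau$ and every initial state, $N$ is bounded and $E(t)\le Me^{-ct}$. The constants $c,M>0$ may depend on the solution.
\end{theorem}

{\em Proof}: The function $N$ is nondecreasing, and $3\le N(t)\le\max\{3,t/\ln2\}$. So (G1) holds with $k=K_2/\ln N$.

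Suppose that $N\to\infty$. By \eqref{eq:wbounds}, $P\le Mk\to0$, so (G2) holds as well. Lemma \ref{lem:converge} and \eqref{eq:Phi} then give, for all $s$ beyond some $T'$,
\[
R(s)\ \le\ \sup_{I(s)}E\ \le\ e^{-c\Phi(s)}\ \le\ \exp\Big(-\frac{cK_2s}{\ln N(s)}\Big).
\]
Hence $s/\ln(2+1/R(s))\le M\ln N(s)$ for $s\ge T'$. It follows that $N(t)\le\max\{N(T'),M\ln N(t)\}$ for $t\ge T'$, which is impossible when $N\to\infty$.

Thus $N\le\bar N<\infty$. By the definition of $N$, $2+1/R(t)\ge e^{t/\bar N}$, so $R(t)=O(e^{-t/\bar N})$. Since $|\dot x|\le MR$, we have $x(t)=x_\infty+O(e^{-t/\bar N})$ for some $x_\infty$. If $x_\infty\ne0$, then Lemma \ref{lem:growth} and \eqref{eq:sector} give $|\hat\zeta|\ge c_F$ at all large times, contrary to $R\to0$. So $x_\infty=0$ and $\zeta(t)=O(te^{-t/\bar N})$. Finally,
\[
\lambda_1(t)\le\hat\lambda_1(t)+\int_{I(t)}|\zeta|=O(te^{-t/\bar N}),
\]
which completes the proof. \eop

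\section{A numerical example}\label{sec:example}

We evaluate the formulas above for the data of \cite{wang2021}; no simulation is involved. With time in minutes, $C_1=C_2=30$, $q_1=10$, $q_2=60$, $\alpha^*=1$ and $K_1=K_2=0.1$. Then $a=20$, $b=40$, $L=40/3$, $\beta=40/9$ and $\theta=1$. Take $\kappa=1/e$ and periodic updates.

Along the optimal trajectory that starts with empty queues, $S=\beta t$ at the update times. The cap is therefore active at updates after $t=1/(e\tau\beta K_2)$. Without the cap, one update from an empty HOT queue multiplies a small estimation error by $1-\tau\beta K_2t$ to first order. This factor is below $-1$ after $t=2/(\tau\beta K_2)$. Table \ref{tab:example} lists these two times and the bound on the exponent in \eqref{eq:rate}.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Update interval & Cap active after & Uncapped errors grow after & Exponent with the cap\\ \hline
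1 s & 49.7 min & 270 min & 1/min\\
20 s & 2.48 min & 13.5 min & 1/min\\
1 min & 0.83 min & 4.5 min & 0.368/min\\
3 min & 0.28 min & 1.5 min & 0.123/min\\ \hline
\end{tabular}
\caption{Effect of the update interval}
\label{tab:example}
\end{table}

The main simulations in \cite{wang2021} use one-second steps over 20 minutes. They end before the cap would act, and long before the instability would appear. With updates every one to three minutes, the uncapped controller amplifies small errors early in the same period.

\section{Conclusion}\label{sec:conclusion}

We have extended the stability theorem of Wang, Jin and Yin to delayed, sampled and averaged information. For the logit model with a known scale parameter and demands satisfying \eqref{eq:demand}, a cap of $1/(e\tau)$ on the loop gain gives stability and exponential convergence from every initial state. No larger constant gives stability for all coefficients, and without a cap the periodically updated controller is unstable for long GP queues. When the delay bound is unknown, an adaptive gain preserves exponential convergence.

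Several questions remain open.
\begin{itemize}
\item For constant demands and fixed $K_1$, $K_2$ and $\tau>0$, the supremum of the values of $\kappa$ that ensure stability for all delay patterns and GP queues is finite and at least $1/e$. We have not determined it.
\item Because $\zeta\le a$ and the capped gain is of order $1/t$, a very large overestimate is corrected slowly. For the adaptive gain we have proved convergence, but neither stability nor a rate that is uniform over solutions.
\item Our price uses the true scale parameter and the current demands, and drivers respond to the same time saving that enters the price. Errors in these quantities, detector noise and heterogeneous VOTs require further analysis. The controller of \cite{jin2020} is a natural starting point.
\end{itemize}

\end{document}
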